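\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EA}{\mathbb{E}_A}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}_T}
\newcommand{\tn}[1]{\|#1\|_T}

\title{A Short Convergence Proof for Federated Learning\\ with Generalized Heavy-Ball Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Heavy-Ball Momentum (GHBM) is a federated learning method for arbitrarily heterogeneous clients that take turns in a cycle of $\tau$ rounds.
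Its convergence analysis, due to Zaccone, Karimireddy, Masone and Ciccone, goes through six lemmas and five coupled error sequences.
We give a self-contained analysis of about one page.
The momentum is an average of past gradients over a random delay that is uniform modulo $\tau$. All clients therefore get equal weight, and the triangle inequality bounds the remaining error.
The theorem itself needs a correction: as printed, with constants independent of $\tau$, it is false.
We prove the printed rate with the number of rounds $T$ replaced by the number of cycles $T/\tau$, and show that neither of its terms can depend better on $\tau$.
For $\tau\le 24$ we also obtain the printed rate with the printed parameters.
\end{abstract}

\section{Introduction}
In Federated Learning (FL) \citep{mcmahan}, clients run several gradient steps on their own data before a server combines the results.
When the data differ across clients, the local steps pull in different directions \citep{scaffold}, and many analyses limit this effect by assuming that client gradients are uniformly close.
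\citet{cheng} showed that momentum makes this assumption unnecessary if every client works in every round.
\citet{ghbm} introduced GHBM to carry the result over to $K$ clients that participate cyclically with period $\tau$, each taking $J$ local steps.
Their main theorem (Theorem 4.11 in the journal version) asserts that
\begin{equation}\label{eq:printed}
\Err:=\frac1T\sum_{t=1}^T\E|\nabla f(\theta^{t-1})|^2\;\lesssim\;\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{KJT}} .
\end{equation}
Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, and $\lesssim$ hides only numeric constants.

Our aim is a simpler proof.
We do not prove \eqref{eq:printed} uniformly in $\tau$, because quadratic examples refute it for every choice of step sizes and momentum.
Under the same assumptions, with no bound on heterogeneity, we prove
\begin{equation}\label{eq:correct}
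\Err\;\lesssim\;\frac{\tau L\Delta}{T}+\sqrt{\frac{\tau L\Delta\sigma^2}{KJT}} ,
\end{equation}
which has the best possible dependence on $\tau$ among bounds of this form.

\paragraph{Contributions.}
\begin{itemize}
\item We write the momentum error as one exact identity (Lemma~\ref{lem:identity}). The identity, a short drift estimate and the descent inequality make up the whole convergence proof. It needs no potential function and no recursion between error bounds.
\item We obtain \eqref{eq:correct} with explicit constants for all $\tau$ and $T$, under a weaker condition on the client step size than the original one (Theorem~\ref{thm:main}). The same theorem gives \eqref{eq:printed}, with the original parameters, for $\tau\le24$ (Corollary~\ref{cor:printed}).
\item We show that the corrections are forced. Both factors of $\tau$ in \eqref{eq:correct} are necessary, and the original server step size can prevent convergence when $\tau\ge119$ (Proposition~\ref{prop:lower}).
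\end{itemize}

\section{Related works}

\paragraph{Momentum under Heterogeneity.}
For $\tau=1$, GHBM is FedCM \citep{fedcm}, for which \citet{cheng} proved \eqref{eq:printed}.
The proof of \citet{ghbm} adapts theirs and is the only convergence analysis of GHBM that we know of.
It tracks the momentum error, the client drift, the size of the first local step, the error of the delayed gradients and the sampling error.
We keep one idea from these two papers: a client's gradient is bounded by its value at the start plus $L$ times the distance travelled.
\citet{limits} show that classical momentum remains sensitive to heterogeneity under cyclic participation.

\paragraph{Unrolled Momentum.}
Expanding momentum into past gradients and telescoping the iterates is a known technique \citep{defossez}.
The closest argument to ours is that of \citet{cutkosky}, who split the unrolled error of normalized SGD by the triangle inequality.
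Our steps are not normalized, so we pay for their length with the negative term kept in the descent inequality of \citet{page}.
The link between momentum and geometric delays is due to \citet{mitliagkas}, and \citet{dahan} combine momentum with actual delays for a single data distribution.
What we add is to merge the momentum and the GHBM window into one delay, uniform modulo $\tau$, and to measure all errors in one norm over the trajectory.

\paragraph{Aggregated Stale Gradients.}
Averaging the latest gradient of every component goes back to \citet{blatt}.
For a stochastic version without momentum or local steps, \citet{dude} obtain the leading term of \eqref{eq:correct} for large $T$.
\citet{crawshaw} reach a rate of the order of \eqref{eq:correct} with a different algorithm, based on control variates.
Rates of this order were thus already known for other methods.

\paragraph{Lower Bounds.}
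Our first example is a two-link version of the chain that \citet{shamir} split between machines.
The second is Le Cam's two-point method \citep[see][]{tsybakov}. It agrees with the sample complexity bound of \citet{arjevani}, since $T$ rounds use only $KJT/\tau$ stochastic gradients.

\section{Method}

\subsection{Setup}
The objective is $f=\frac1K\sum_{i=1}^K f_i$ on $\mathbb{R}^d$, with Euclidean norm $|\cdot|$.
The starting point $\theta^0$ is deterministic, and $\Delta=f(\theta^0)-\inf f\in(0,\infty)$.
Round $t$ involves a set $\cS^t$ of $n=K/\tau$ clients, whose average objective is $F_t=\frac1n\sum_{i\in\cS^t}f_i$.
The participation ratio is therefore $C=1/\tau$.

\subsection{Generalized Heavy-Ball Momentum}
Fix $\beta\in(0,1]$ and step sizes $\eta,\eta_l>0$.
In round $t$, each client $i\in\cS^t$ starts at $\theta_i^{t,0}=\theta^{t-1}$ and computes
\begin{equation}\label{eq:client}
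\theta_i^{t,j}=\theta_i^{t,j-1}-\eta_l\big(\beta g_i^{t,j}+(1-\beta)m^{t-1}\big),\qquad j=1,\dots,J,
\end{equation}
where $g_i^{t,j}$ is a stochastic gradient of $f_i$ at $\theta_i^{t,j-1}$.
With $g^t=\frac1{nJ}\sum_{i\in\cS^t}\sum_{j=1}^J g_i^{t,j}$, the server sets
\begin{equation}\label{eq:server}
m^t=(1-\beta)m^{t-1}+\frac\beta\tau\sum_{u=0}^{\tau-1}g^{t-u},\qquad \theta^t=\theta^{t-1}-\eta m^t .
\end{equation}
This is the recursion analyzed by \citet{ghbm}, who call it the theory version of GHBM and write $\tilde m_\tau^{t+1}$ for our $m^t$.
Like theirs, our upper bounds concern this version.

\paragraph{Initialization.}
For $k\le0$ put $\theta^k=\theta^0$ and $m^k=0$, and extend $\cS^k$ periodically.
The original proof takes the window in \eqref{eq:server} to contain all clients from $t=1$ on, without saying how it is filled.
We make this explicit: $g^{2-\tau},\dots,g^0$ come from $\tau-1$ preliminary rounds of \eqref{eq:client}, during which the server does not move.
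We call this the \emph{full start} and use it unless we say otherwise.
The \emph{empty start}, $g^k=0$ for $k\le0$, costs one extra term and is treated in Appendix~\ref{app:empty}.

\subsection{Momentum as a Random Delay}
Let $R$ be geometric, with $\Pr(R=r)=\beta(1-\beta)^r$ for $r\ge0$, and let $U$ be uniform on $\{0,\dots,\tau-1\}$.
They are independent of each other and of the algorithm.
Put $A=R+U$, and write $\EA$ for the average over $(R,U)$ alone.
Unrolling \eqref{eq:server} gives
\begin{equation}\label{eq:delay}
m^t=\EA\big[\one_{R<t}\,g^{t-A}\big].
\end{equation}
The proof uses three properties of the delay $A$.
Given $R$, it is uniform modulo $\tau$, which removes heterogeneity.
Its mean is at most $1/\beta+\tau/2$, which controls the lag.
Each of its values has probability at most $\beta$, which controls the noise.

\section{Theoretical Discussion}
This section states the results. All of them are proved in Appendix~\ref{app:proofs}.

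\subsection{Assumptions}
The following three assumptions are those of the original theorem, and they hold throughout.

\begin{assumption}[Stochastic gradients]\label{as:noise}
Each $g_i^{t,j}$ uses a fresh sample. Given all earlier samples, the error $g_i^{t,j}-\nabla f_i(\theta_i^{t,j-1})$ has mean zero and second moment at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Cyclic participation]\label{as:cyclic}
The sets $\cS^1,\dots,\cS^\tau$ form a fixed partition of the clients, and $\cS^{t+\tau}=\cS^t$.
\end{assumption}

The client step size depends on one more quantity.
Let $G$ be any number such that each group $\cS^k$ has an index $s\in\{0,\dots,T\}$ with
\begin{equation}\label{eq:G}
\frac1n\sum_{i\in\cS^k}\E|\nabla f_i(\theta^s)|^2\le G^2 .
\end{equation}
This does not restrict the objectives, since $s=0$ gives a value determined by the starting point.
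For $T\ge\tau$, taking $s=k-1$ for $k=1,\dots,\tau$ gives $G^2=G_\tau$, the quantity used by \citet{ghbm}.
In parameter conditions, a fraction with denominator zero is read as $+\infty$.

\subsection{The Error of the Momentum}
For $k\ge2-\tau$, write $g^k=\nabla F_k(\theta^{k-1})+\xi^k+b^k$, where
\[
\xi^k=\frac1{nJ}\sum_{i,j}\big(g_i^{k,j}-\nabla f_i(\theta_i^{k,j-1})\big),\qquad
b^k=\frac1{nJ}\sum_{i,j}\big(\nabla f_i(\theta_i^{k,j-1})-\nabla f_i(\theta^{k-1})\big).
\]
For smaller $k$ put $\xi^k=b^k=0$.

\begin{lemma}[Error identity]\label{lem:identity}
For $t\ge1$, the error $e^t=m^t-\nabla f(\theta^{t-1})$ equals
\[
\underbrace{\EA[\one_{R<t}\,\xi^{t-A}]}_{\text{\rm(a) noise}}
+\underbrace{\EA[\one_{R<t}\,b^{t-A}]}_{\text{\rm(b) drift}}
+\underbrace{\EA\big[\nabla F_{t-A}(\theta^{t-A-1})-\nabla F_{t-A}(\theta^{t-1})\big]}_{\text{\rm(c) lag}}
-\underbrace{(1-\beta)^t\nabla f(\theta^0)}_{\text{\rm(d) start}} .
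\]
\end{lemma}

No term compares the gradients of two different clients, so no dissimilarity bound is needed.
To measure the terms, we use the norms
\[
\|X\|=\big(\E|X|^2\big)^{1/2},\qquad \tn{X}=\Big(\frac1T\sum_{t=1}^T\|X^t\|^2\Big)^{1/2}
\]
on random vectors and on sequences of them, and we put $M=\tn{m}$.

\begin{lemma}[Client drift]\label{lem:drift}
If $\lambda:=\eta_lJL\le\frac12$, then for every $k\le T$,
\[
\|b^k\|\le2\lambda\big(\|m^{k-1}\|+\beta\eta LT\,M+\beta G+\beta\sigma/\sqrt J\big).
\]
\end{lemma}

Terms (b) and (c) grow with $M$.
We never have to bound $M$, because the descent inequality supplies a term close to $-M^2$ that cancels it.

\subsection{Convergence Guarantees}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:noise}--\ref{as:cyclic}, let $T\ge1$, $\beta\in(0,1]$ and
\begin{equation}\label{eq:steps}
\eta L\le\min\Big\{\frac1{24},\frac\beta{\sqrt8},\frac1\tau\Big\},\qquad
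\eta_lJL\le\frac1{100}\min\Big\{1,\frac1{\beta\eta LT},\sqrt{\frac{L\Delta}{\beta^3G^2T}},\frac1{\sqrt{\beta n}}\Big\}.
\end{equation}
Then
\begin{equation}\label{eq:general}
\Err\le\frac{13\Delta}{\eta T}+\frac{31\beta\sigma^2}{nJ}.
\end{equation}
In particular, with $\beta=\min\{1,\sqrt{nJL\Delta/(\sigma^2T)}\}$ and the largest $\eta$ allowed,
\begin{equation}\label{eq:tuned}
\Err\le13\max\{24,\tau\}\frac{L\Delta}{T}+68\sqrt{\frac{\tau L\Delta\sigma^2}{KJT}} .
\end{equation}
\end{theorem}

For comparison, the parameters of \citet{ghbm} are
\begin{equation}\label{eq:original}
\begin{gathered}
\beta=\min\Big\{1,\sqrt{\frac{KJL\Delta}{\sigma^2T}}\Big\},\qquad \eta L=\min\Big\{\frac1{24},\frac\beta{\sqrt8}\Big\},\\
\eta_lJL\le c\,\min\Big\{1,\frac1{\beta\eta L\sqrt\tau\,T},\sqrt{\frac{L\Delta}{\beta^3\tau G_\tau T}},\frac1{\sqrt{\beta K}},\frac1{(\beta^3KJ)^{1/4}}\Big\},
\end{gathered}
\end{equation}
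where $c$ is an unspecified numeric constant.

\begin{corollary}[Original parameters]\label{cor:printed}
Let $T\ge\tau$ and take the parameters \eqref{eq:original} with $c\le1/100$. If $\eta L\tau\le1$, then
\[
\Err\le312\,\frac{L\Delta}{T}+(37+31\tau)\sqrt{\frac{L\Delta\sigma^2}{KJT}} .
\]
\end{corollary}

\paragraph{Discussion.}
The condition $\eta L\tau\le1$ is automatic for $\tau\le24$.
In that range the corollary is the printed theorem, and at $\tau=1$ it gives the rate of \citet{cheng}.
For larger $\tau$ the condition holds once $T\ge\tau^2KJL\Delta/(8\sigma^2)$.
To get \eqref{eq:tuned} for all $\tau$ and $T$, we made two changes to \eqref{eq:original}: we capped $\eta L$ at $1/\tau$, and we replaced $K$ by $n$ in the choice of $\beta$.

\subsection{On the Dependence on the Period}

\begin{proposition}\label{prop:lower}
There are quadratic problems satisfying Assumptions~\ref{as:noise}--\ref{as:cyclic} with the following properties.
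\begin{enumerate}
\item[(i)] For even $\tau$ and any $n,J$, there is a problem with $\sigma=0$ on which $\Err\ge\tau L\Delta/(20T)$ for all $T\ge\tau$.
\item[(ii)] For any $\tau,n,J$ and $T\ge\tau$, there is a problem with identical clients on which $\Err\ge0.3\,L\Delta$, although $\sqrt{L\Delta\sigma^2/(KJT)}\le2L\Delta/\sqrt\tau$.
\item[(iii)] For $\tau\ge119$ and $J=1$, there is a problem with identical clients and $\sigma=0$ on which the parameters \eqref{eq:original} give $\liminf_{T\to\infty}\Err>0$.
\end{enumerate}
Parts (i) and (ii) hold for all $\beta,\eta,\eta_l$ and for both starts.
\end{proposition}

Suppose that some tuning always guarantees $\Err\le c_1(\tau)L\Delta/T+c_2(\tau)\sqrt{L\Delta\sigma^2/(KJT)}$.
Part (i) forces $c_1(\tau)\ge\tau/20$ for even $\tau$.
Part (ii), with $T\to\infty$, forces $c_2(\tau)\ge0.15\sqrt\tau$.
Each part alone refutes \eqref{eq:printed}, and together they match \eqref{eq:tuned}, as Table~\ref{tab:rates} shows.
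By part (iii), the original $\eta$ cannot be kept in general even if the constants may depend on $\tau$.

\begin{table}[ht]
\centering
\caption{\textbf{Dependence of the two terms of the rate on the period $\tau$.}}
\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\toprule
 & $c_1(\tau)$ & $c_2(\tau)$\\
\midrule
Stated by \citet{ghbm} & $O(1)$ & $O(1)$\\
Sufficient (Theorem~\ref{thm:main}) & $13\max\{24,\tau\}$ & $68\sqrt\tau$\\
Necessary (Proposition~\ref{prop:lower}, $\tau$ even) & $\tau/20$ & $0.15\sqrt\tau$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
GHBM is gradient descent with gradients averaged over a delay that is uniform modulo the participation period.
This description reduces its analysis to one identity and the triangle inequality.
It confirms the central claim of \citet{ghbm}, convergence under cyclic participation without a heterogeneity bound.
The correct rate is that of full participation when time is counted in cycles.

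\appendix

\section{Additional Discussion}

\subsection{Where the Original Proof Loses the Period}
Three steps in \citet{ghbm} account for the gap between \eqref{eq:printed} and \eqref{eq:correct}.
\begin{enumerate}
\item The proof of their Lemma 4.10 replaces $|\theta^{t-1}-\theta^{k-1}|^2$ by $t-k$ times one squared increment. Cauchy--Schwarz gives $t-k$ times the sum of $t-k$ squared increments.
\item At the end of that proof, the coefficient $2L^2\eta^2(\tau-1)$ becomes $2L^2\eta_l^2(\tau-1)$. This moves a restriction from the server step size to the client step size.
\item The proof of their Lemma B.4 drops the noise of the whole window from an inner product with the previous momentum error. That error depends on the noise of the earlier rounds in the window. \citet{dude} point out the same kind of dependence in other analyses of stale gradients.
\end{enumerate}

\subsection{Starting with an Empty Window}\label{app:empty}

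\begin{proposition}\label{prop:empty}
Assume \eqref{eq:steps} and let $H=\max_k|\nabla F_k(\theta^0)|$. With the empty start,
\[
\Err\le\frac{26\Delta}{\eta T}+\frac{62\beta\sigma^2}{nJ}+\frac{10\,\tau\min\{1,\beta\tau\}H^2}{T}.
\]
\end{proposition}

Some dependence on the initial client gradients is unavoidable here if $\beta$ and $\eta$ do not depend on them, as in \eqref{eq:original}.
Take $K=\tau=2$, $J=1$, $\sigma=0$, $\theta^0=0$ and $f_{1,2}(\theta)=\frac L2(\theta-1)^2\pm h\theta$, a shifted form of the example in \citet{limits}.
Then $\theta^1=\eta\beta(L-h)/2$, so $|\nabla f(\theta^1)|\to\infty$ as $h\to\infty$, while $L$ and $\Delta$ stay fixed.
This is why we read the original theorem with the full start.

\section{Proofs}\label{app:proofs}

\subsection*{Preliminaries}
All iterates have finite second moments, by induction, because the gradients grow at most linearly.
By Assumption~\ref{as:noise}, the errors of distinct stochastic gradients are orthogonal in $L^2$.
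Hence the $\xi^k$ are orthogonal and $\|\xi^k\|^2\le\sigma^2/(nJ)$.
Smoothness gives $\inf f\le f(\theta^0-\nabla f(\theta^0)/L)\le f(\theta^0)-|\nabla f(\theta^0)|^2/(2L)$, so $|\nabla f(\theta^0)|^2\le2L\Delta$.

\subsection{Proofs of Main Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Given $R$, the index $t-A$ is uniform over $\tau$ consecutive integers.
By Assumption~\ref{as:cyclic}, $\EA[\nabla F_{t-A}(\theta)\mid R]=\nabla f(\theta)$ for every $\theta$.
On the event $R\ge t$, which has probability $(1-\beta)^t$, we have $\theta^{t-A-1}=\theta^0$. Therefore
\begin{align*}
\EA\big[\one_{R<t}\nabla F_{t-A}(\theta^{t-A-1})\big]&=\EA\big[\nabla F_{t-A}(\theta^{t-A-1})\big]-(1-\beta)^t\nabla f(\theta^0),\\
\nabla f(\theta^{t-1})&=\EA\big[\nabla F_{t-A}(\theta^{t-1})\big].
\end{align*}
Insert $g^k=\nabla F_k(\theta^{k-1})+\xi^k+b^k$ in \eqref{eq:delay}, apply the first line and subtract the second.
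\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
We may assume $k\ge2-\tau$. In this proof, the expectation in $\|\cdot\|$ also averages over $i\in\cS^k$.
Let $\delta=\max_{j\le J}\|\theta_i^{k,j}-\theta^{k-1}\|$, so that $\|b^k\|\le L\delta$.
Each $g_i^{k,j}$ is the sum of $\nabla f_i(\theta^{k-1})$, a gradient difference of norm at most $L\delta$, and a noise term.
By orthogonality, up to $J$ of these noise terms sum to a vector of norm at most $\sigma\sqrt J$.
Adding up the steps \eqref{eq:client} thus gives
\[
L\delta\le\lambda\big(\|m^{k-1}\|+\beta\|\nabla f_i(\theta^{k-1})\|+\beta L\delta+\beta\sigma/\sqrt J\big).
\]
Since $\lambda\beta\le\frac12$, we may drop $\beta L\delta$ on the right if we replace $\lambda$ by $2\lambda$.
Finally, with $s$ as in \eqref{eq:G},
\[
\|\nabla f_i(\theta^{k-1})\|\le G+L\|\theta^{k-1}-\theta^s\|\le G+\eta L\sum_{t=1}^T\|m^t\|\le G+\eta LT\,M.\qedhere
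\]
\end{proof}

\subsection{Convergence Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Smoothness and the identity $2\langle u,v\rangle=|u|^2+|v|^2-|u-v|^2$ give
\[
f(\theta^t)\le f(\theta^{t-1})-\frac\eta2\Big(|\nabla f(\theta^{t-1})|^2+(1-\eta L)|m^t|^2-|e^t|^2\Big).
\]
Take expectations, sum over $t$ and use $1-\eta L\ge0.9$:
\begin{equation}\label{eq:descent}
\Err+0.9M^2\le\frac{2\Delta}{\eta T}+\tn{e}^2 .
\end{equation}

Put $x=\sqrt{L\Delta/(\beta T)}$ and $y=\sqrt{\beta\sigma^2/(nJ)}$.
We bound the four terms of Lemma~\ref{lem:identity} in $\tn{\cdot}$.
The norm of an average $\EA$ is at most the average of the norms.
Also, for each $a\ge0$ the delayed sequence $(m^{t-a})_{t}$ has norm at most $M$, because $m^k=0$ for $k\le0$.
\begin{enumerate}
\item[(a)] For each $t$, this term is a combination of the orthogonal vectors $\xi^k$. Its weights are deterministic, lie in $[0,\beta]$ and sum to at most $1$. Their squares sum to at most $\beta$, so the norm is at most $y$.
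\item[(b)] By Lemma~\ref{lem:drift} and \eqref{eq:steps}, the norm is at most
\[
2\lambda(1+\beta\eta LT)M+2\lambda\beta G+2\lambda\beta\sigma/\sqrt J\le0.04M+0.02x+0.02y .
\]
\item[(c)] The difference inside $\EA$ has length at most $L|\theta^{t-1}-\theta^{t-A-1}|\le\eta L\sum_{a=1}^A|m^{t-a}|$. So the norm is at most
\[
\eta L\,\EA[A]\,M\le\eta L\Big(\frac1\beta+\frac\tau2\Big)M\le\Big(\frac1{\sqrt8}+\frac12\Big)M\le0.86M .
\]
\item[(d)] Since $\sum_{t\ge1}(1-\beta)^{2t}\le1/\beta$, the norm is at most $\sqrt2\,x$.
\end{enumerate}
Hence $\tn{e}\le0.9M+z$, where $z=(\sqrt2+0.02)x+1.02y$.
Convexity of the square gives $\tn{e}^2\le0.9M^2+10z^2$, and Cauchy--Schwarz gives $z^2\le3.1(x^2+y^2)$.
The terms $0.9M^2$ cancel in \eqref{eq:descent}, leaving
\[
\Err\le\frac{2\Delta}{\eta T}+\frac{31L\Delta}{\beta T}+\frac{31\beta\sigma^2}{nJ}.
\]
This proves \eqref{eq:general}, since $31L/\beta\le31/(\sqrt8\,\eta)\le11/\eta$.

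For \eqref{eq:tuned}, let $\rho=\sqrt{L\Delta\sigma^2/(nJT)}$.
The stated parameters give $\Delta/(\eta T)\le\max\{24,\tau\}L\Delta/T+\sqrt8\rho$ and $\beta\sigma^2/(nJ)\le\rho$, and $13\sqrt8+31\le68$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Since $\tau\ge1$, $K\ge n$ and $\eta L\tau\le1$, the parameters satisfy \eqref{eq:steps} with $G^2=G_\tau$.
Let $\rho'=\sqrt{L\Delta\sigma^2/(KJT)}$.
Then $\Delta/(\eta T)\le24L\Delta/T+\sqrt8\rho'$ and $\beta\sigma^2/(nJ)\le\tau\rho'$. Apply \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:empty}]
Put $\xi^k=b^k=0$ for $k\le0$. Now $m^t=\EA[\one_{A<t}\,g^{t-A}]$, so Lemma~\ref{lem:identity} holds with the additional term $-\EA[\one_{R<t\le A}\nabla F_{t-A}(\theta^0)]$.
Its length is at most $Hp_t$, where $p_t=\Pr(t-U\le R<t)$.
We have $p_t\le\min\{1,\beta\tau\}$ and $\sum_{t\ge1}p_t=\EA[U]\le\tau/2$.
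The norm $w$ of the new term therefore satisfies $w^2\le\tau\min\{1,\beta\tau\}H^2/(2T)$.
The bounds on (a)--(d) are unchanged, and the proof of Theorem~\ref{thm:main} applies with $10z^2$ replaced by $10(z+w)^2\le20z^2+20w^2$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{(i)} Let $\theta=(p,q)\in\mathbb{R}^2$ and $\theta^0=0$.
Give the clients in $\cS^1,\dots,\cS^{\tau/2}$ the objective $\frac L2(p-1)^2$, and the others $\frac L4(p-q)^2$.
Both objectives are $L$-smooth, and $\Delta=L/4$.
Gradients of the first kind have no $q$-component.
In preliminary rounds, clients of the second kind have zero gradient and zero momentum, so they stay at $0$.
Thus $q=0$ for $\theta^0,\dots,\theta^{\tau/2}$. On this line,
\[
|\nabla f(p,0)|^2=\frac{L^2}{16}\big((3p-2)^2+p^2\big)\ge\frac{L^2}{40}=\frac{L\Delta}{10}.
\]
At least $\tau/2$ of the $T$ terms in $\Err$ are this large.

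\emph{(ii)} Let $N=nJ(T+\tau)$. This bounds the number of stochastic gradients used, preliminary rounds included.
For $s=\pm1$, consider the problem on $\mathbb{R}$ with $\theta^0=0$ and all $f_i(\theta)=\frac L2(\theta-s)^2$.
Its stochastic gradients are $L(\theta-Y)$, where each $Y$ is an independent Gaussian with mean $s$ and variance $N$.
Then $\Delta=L/2$ and $\sigma^2=L^2N\le4L\Delta\,nJT$, which gives the stated bound on the square root.

For fixed parameters, $\theta^t$ is a function of $N$ samples $Y$, and this function does not depend on $s$.
If the two signs are equally likely, the rule that guesses $s$ with least error is the likelihood ratio test.
That test takes the sign of the sample mean, which has law $\mathcal N(s,1)$, so it errs with probability $\Pr(\mathcal N(0,1)>1)>0.15$.
Guessing $s=1$ exactly when $\theta^t>0$ can do no better.
The laws of $\theta^t$ under the two signs are mirror images, so for $s=1$ we get $\Pr(\theta^t\le0)\ge0.15$.
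Hence $\E|\nabla f(\theta^t)|^2\ge0.15L^2=0.3L\Delta$ for every $t\le T$.

\emph{(iii)} Here \eqref{eq:original} gives $\beta=1$ and $\eta=1/(24L)$, and $\eta_l$ plays no role because $J=1$.
Let $a=2\tau\sin^2\frac\pi{2\tau}$, so that $a\le\frac{\pi^2}{2\tau}\le\frac1{24}$.
Take $\theta^0=1$ and all $f_i(\theta)=\frac a{2\eta}\theta^2$, which is $L$-smooth.
For $t\ge1$, the increments $d_t=\theta^{t-1}-\theta^t$ equal $\frac a\tau\sum_{k=1}^\tau\theta^{t-k}$.
So $d_t=0$ for $t\le0$, $d_1=a$, and $d_t=d_{t-1}-\frac a\tau\sum_{k=1}^\tau d_{t-k}$ for $t\ge2$. As formal power series,
\[
Q(\zeta)\sum_{t\ge1}d_t\zeta^t=a\zeta,\qquad Q(\zeta)=1-\zeta+\frac a\tau(\zeta+\dots+\zeta^\tau).
\]
The number $\omega=\exp(\mathrm{i}\pi/\tau)$ is a root of $Q$, because
\[
\frac{1-\omega}{\omega}\,Q(\omega)=\frac{(1-\omega)^2}{\omega}+\frac a\tau(1-\omega^\tau)=-4\sin^2\frac\pi{2\tau}+\frac{2a}\tau=0 .
\]
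Write $Q(\zeta)=(1-\zeta/\omega)P(\zeta)$, where $P$ has degree $\tau-1$.
Then $P(\zeta)\sum_td_t\zeta^t=a\zeta/(1-\zeta/\omega)$, and every coefficient of positive degree on the right has modulus $a$.
A fixed linear combination of $\theta^{t-\tau},\dots,\theta^t$ therefore has modulus $a$ for every $t\ge1$.
So there is $\varepsilon>0$ such that any $\tau+1$ consecutive iterates include one with $|\theta|\ge\varepsilon$, and $\liminf_{T\to\infty}\Err>0$.
\end{proof}

\end{document}
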